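# On Network Flow Stability via Cutoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stable flows in capacitated networks where the outflow of each vertex is a monotone piecewise linear function of its inflow. Lin and Nguyen proved that such flows exist and can be found in polynomial time, using Scarf's Lemma and a series of network reductions. We give a short direct proof of both statements. Each vertex chooses a single number, its cutoff, and every choice of cutoffs rules out blocking paths. Maximizing the sum of the cutoffs over a compact set then gives a stable flow, even when the functions are only continuous and nondecreasing. For piecewise linear functions with positive slopes and $K$ segments in total, raising the cutoffs along paths and cycles finds a stable flow in $O(|V|(|E|+K))$ arithmetic operations, whether or not the network is acyclic.

## 1 Introduction

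Gale and Shapley [1] showed that a two-sided market always has a stable matching, which can be reached by letting one side propose and the other reject. Ostrovsky [2] extended the theory to supply chains, where an agent both buys and sells. In Fleiner's stable flow problem [3], agents are the vertices of a capacitated digraph. Each agent ranks its incident edges and sells exactly as much as it buys. A stable flow always exists. It can be computed by a reduction to stable allocation [3,4], by augmenting paths [5], or by preflows [6].

A firm that turns inputs into products need not conserve flow. Lin and Nguyen [7] therefore let the outflow of an agent be a monotone piecewise linear mapping (MPLM) of its inflow. Their main result is that every MPLM-network has a stable flow, and that one can be computed in time $O(|V||E|+K|V|)$, where $K$ is the total number of segments. For existence, they reduce convex mappings to Scarf's Lemma and replace general agents by subnetworks of linear agents. Their algorithm works on acyclic networks of linear agents. Cyclic networks require a further reduction, which passes through the Scarf instance.

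We prove the same result on the original network, with no reduction and no fixed point theorem. Each agent has one cutoff. As its cutoff rises, the agent first offers its outgoing edges from best to worst, and then refuses its incoming edges from worst to best. An edge carries what is offered and not refused. Such an assignment never has a blocking path, so the only task is to balance the agents. Raising a cutoff never creates a shortage at another agent, so the cutoffs never have to go down.

Several ingredients come from earlier work. The order of proposals and rejections, the graph of current edges, and the induction along a blocking path appear in Cseh and Matuschke [5] and in [7]. Azevedo and Leshno [8] describe stable matchings by market-clearing cutoffs. Taking the minimum of an offer and an acceptance is the continuous form of intersecting two offer sets, as in [9]. Our extremal argument is the one behind the least element theory of Z-functions [10]. Preflows were used for stable flows in [11] and [6]. For networks that conserve flow, Karzanov [6] moves an excess along a path and then augments the cycle that the path runs into, as we do. Our contribution is to combine these ideas through one real parameter per agent, so that thresholds, breakpoints and flow-generating cycles are all covered by one argument.

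Section 2 states the model. Section 3 introduces cutoffs and proves existence. That proof applies to all continuous nondecreasing mappings, for which existence was expected but left unproved in [7]. Section 4 gives the algorithm for MPLM-networks, with the running time of [7].

## 2 Preliminaries

### 2.1 Networks, flows, and stable flows

We use the model of [7]. A network consists of a finite set $V$ of agents, a source $s$, a sink $t$, and a set $E$ of directed edges with capacities $c(e)>0$. The terminals $s$ and $t$ are not in $V$. No edge enters $s$ or leaves $t$, and cycles are allowed. Each $v\in V$ has a strict ranking $\succ_v$ of its incoming edges and, separately, of its outgoing edges. It also has a mapping $g_v$ that assigns to each inflow a set of permitted outflows. For $f:E\to\mathbb R_{\ge0}$, let $f_{in}(v)$ and $f_{out}(v)$ be the sums of $f$ over the edges entering and leaving $v$.

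**Definition 1.** A *flow* is a function $f$ with $0\le f(e)\le c(e)$ for all $e\in E$ and $f_{out}(v)\in g_v(f_{in}(v))$ for all $v\in V$.

**Definition 2.** A walk $(v_1,\dots,v_k)$ with $k\ge2$ and edges $e_i=v_iv_{i+1}$ is a *blocking path* of $f$ if the following hold.

1. There are numbers $r_i$ with $0<r_i\le c(e_i)-f(e_i)$ for $1\le i<k$, such that $f_{out}(v_i)+r_i\in g_{v_i}(f_{in}(v_i)+r_{i-1})$ for $1<i<k$.
2. Either $v_1=s$, or $e_1\succ_{v_1}e$ for some edge $e$ leaving $v_1$ with $f(e)>0$.
3. Either $v_k=t$, or $e_{k-1}\succ_{v_k}e$ for some edge $e$ entering $v_k$ with $f(e)>0$.

A flow is *stable* if it has no blocking path.

Vertices may repeat in a blocking path. From condition 1 we use only that every $e_i$ is *unsaturated*, that is, $f(e_i)<c(e_i)$.

### 2.2 MCM-networks and MPLM-networks

Let $h_v:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ be continuous and nondecreasing, and put $b_v=h_v(0)$. The associated *monotone continuous mapping* (MCM) is

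$$
g_v(z)=\begin{cases}[0,b_v]&\text{if } z=0,\\ \{h_v(z)\}&\text{if } z>0.\end{cases}
$$

It is an MPLM if $h_v$ is piecewise linear, with $k_v$ segments that all have positive slope.[^1] In an *MCM-network* every agent has an MCM, and in an *MPLM-network* every agent has an MPLM. In the latter case we write $K=\sum_{v\in V}k_v$.

[^1]: Consecutive segments meet, as they do in equation (2), Theorem 2 and the appendix of [7]. Accordingly, the last line of equation (1) of [7] is read as $a_{v,i}(x-c_{v,i-1})+g_v(c_{v,i-1})$.

## 3 Stability of MPLM-networks

### 3.1 Cutoffs

For each $v\in V$, list its outgoing edges from best to worst, followed by its incoming edges from worst to best. Starting at $0$, lay out consecutive intervals, closed on the left and open on the right, one of length $c(e)$ for each entry $e$ of the list. They fill an interval $[0,C_v)$. An edge $e=uv$ thus has an interval $I_e$ at its tail if $u\in V$, and an interval $J_e$ at its head if $v\in V$.

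A *cutoff vector* is a point $\lambda\in\prod_{v\in V}[0,C_v]$. It gives each edge $e=uv$ an *offer* $p(e)$ and a *limit* $q(e)$:

$$
p(e)=\text{length of } I_e\cap[0,\lambda_u],\qquad q(e)=\text{length of } J_e\cap[\lambda_v,C_v].
$$

We set $p(e)=c(e)$ if $u=s$, and $q(e)=c(e)$ if $v=t$. The assignment *induced* by $\lambda$ is

$$
f(e)=\min\{p(e),q(e)\}.
$$

It respects the capacities and depends continuously on $\lambda$. From now on $f$ always denotes the induced assignment.

**Lemma 1.** *For every cutoff vector, no walk of unsaturated edges satisfies conditions 2 and 3 of Definition 2. In particular, if $f$ is a flow, then it is stable.*

*Proof.* Suppose $(v_1,\dots,v_k)$ is such a walk. First, $p(e_1)=c(e_1)$. This is clear if $v_1=s$. Otherwise $v_1$ makes a positive offer on an edge worse than $e_1$, so its cutoff lies beyond $I_{e_1}$.

Now suppose $p(e_i)=c(e_i)$. Since $e_i$ is unsaturated, $q(e_i)<c(e_i)$. Hence $v_{i+1}\ne t$, and the cutoff of $v_{i+1}$ lies beyond the left end of $J_{e_i}$. By the order of the list, $v_{i+1}$ offers all its outgoing edges in full, and has limit $0$ on every incoming edge worse than $e_i$.

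The full offers carry the induction to the last edge of the walk. There we find that $v_k\neq t$ and that every incoming edge of $v_k$ worse than $e_{k-1}$ is empty. This contradicts condition 3. $\square$

### 3.2 Existence

**Theorem 1.** *Every MCM-network, and hence every MPLM-network, has a stable flow.*

*Proof.* Let $\Lambda$ be the set of cutoff vectors such that

$$
f_{out}(v)\le h_v(f_{in}(v))\qquad\text{for all } v\in V. \tag{1}
$$

This set is compact. It contains $0$, where no agent has any outflow. Choose $\lambda\in\Lambda$ maximizing $\sum_v\lambda_v$, and fix $v\in V$.

Raising $\lambda_v$ can only increase the offers of $v$ and decrease its limits. For any other agent, the inflow therefore does not fall and the outflow does not rise, so its inequality in (1) is preserved. If the inequality of $v$ were strict and $\lambda_v<C_v$, we could raise $\lambda_v$ slightly and stay in $\Lambda$, contrary to maximality.

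So either $f_{out}(v)=h_v(f_{in}(v))$, or $\lambda_v=C_v$. In the second case $f_{in}(v)=0$, and (1) gives $f_{out}(v)\le b_v$. In both cases $f_{out}(v)\in g_v(f_{in}(v))$. Thus $f$ is a flow, and it is stable by Lemma 1. $\square$

## 4 A Path Augmenting Algorithm for MPLM-networks

The algorithm starts at $\lambda=0$ and raises cutoffs, maintaining (1), until $f$ is a flow. Stability then follows from Lemma 1.

### 4.1 The Algorithm

The *current edge* of an agent $v$ is the entry of its list whose interval contains $\lambda_v$. If $\lambda_v=C_v$, there is none, and $v$ is *done*. The agent is *proposing* while $\lambda_v$ lies in some $I_e$, and *rejecting* otherwise. In particular, a done agent is rejecting.

**Excess.** Let $\ell_v(y)=\min\{z\ge0:h_v(z)\ge y\}$. This piecewise linear function is $0$ on $[0,b_v]$ and is the inverse of $h_v$ from $b_v$ on. The *excess* of $v$ is

$$
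x_v=\begin{cases}h_v(f_{in}(v))-f_{out}(v)&\text{if $v$ is proposing,}\\ f_{in}(v)-\ell_v(f_{out}(v))&\text{if $v$ is rejecting.}\end{cases}
$$

The following facts are immediate from the definition of $\ell_v$.

- **(a)** In either state, $x_v\ge0$ is equivalent to the inequality of $v$ in (1), and $x_v=0$ implies $f_{out}(v)\in g_v(f_{in}(v))$.
- **(b)** A zero excess stays zero when $v$ turns from proposing to rejecting.
- **(c)** A done agent has no inflow, so its excess is not positive.

**Events.** The *load* of $v$ is the argument of $h_v$ or $\ell_v$ in the formula for $x_v$. A proposing agent has full limits, so its load is the sum of the offers made to it. This can only grow as cutoffs rise. A rejecting agent makes full offers, so its load is the sum of the limits on its outgoing edges. This can only shrink.

An *event* occurs when a cutoff arrives at the right end of one of its intervals, or when a load arrives at a breakpoint of the function applied to it. Each of $h_v$ and $\ell_v$ has at most $k_v$ breakpoints. So, as long as cutoffs only rise, the number of events is at most

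$$
N=2|E|+2K.
$$

**Skips.** For an edge $e=uv$ with $u,v\in V$, there are two moves called *skips*.

- **(S1)** If $\lambda_u\in I_e$ and $\lambda_v\ge\min J_e$, raise $\lambda_v$ by $q(e)-f(e)$, and then raise $\lambda_u$ to the right end of $I_e$.
- **(S2)** If $\lambda_v\in J_e$ and $\lambda_u<\min I_e$, raise $\lambda_v$ to the right end of $J_e$.

A skip changes only $p(e)$ and $q(e)$. After (S1), $p(e)=c(e)$ and $q(e)$ is the old value of $f(e)$. In (S2), $f(e)=0$ throughout. Hence every skip causes an event and leaves $f$ unchanged.

**Details of path augmentation.** For an agent $u$ that is not done, let $\operatorname{next}(u)$ be the other endpoint of its current edge.

**Lemma 2.** *Suppose no skip applies. There are gains $\gamma_u\ge0$ such that, up to the next event, raising the cutoffs by amounts $\delta_u\ge0$ changes the excess of each agent $w$ by*

$$
-\delta_w+\sum_{u:\ \operatorname{next}(u)=w}\gamma_u\delta_u .
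$$

*If the event turns $w$ to rejecting, this refers to $x_w$ just before its formula is switched.*

*Proof.* Consider an edge $e=uv$. If $\lambda_u\in I_e$, then $q(e)=c(e)$ up to the next event, because (S1) does not apply. So $f(e)=p(e)$. If $\lambda_v\in J_e$, then $p(e)=c(e)$, because neither skip applies. So $f(e)=q(e)$.

Thus a proposing agent $u$ adds exactly $\delta_u$ to its current edge, a rejecting agent $u$ removes exactly $\delta_u$ from its current edge, and no other edge changes. In both cases the move lowers $x_u$ by $\delta_u$.

If $w=\operatorname{next}(u)$ is an agent, the same move adds $\delta_u$ to $f_{in}(w)$ or removes $\delta_u$ from $f_{out}(w)$. This raises $x_w$ by $\gamma_u\delta_u$. If the quantity that changes is the load of $w$, then $\gamma_u$ is the slope of the segment of $h_w$ or $\ell_w$ along which the load moves. Otherwise $\gamma_u=1$. $\square$

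Let $Q=(u_0,\dots,u_j)$ be a simple path or a simple cycle with $u_{i+1}=\operatorname{next}(u_i)$. To *push along* $Q$, raise $\lambda_{u_i}$ by $\delta\gamma_{u_0}\cdots\gamma_{u_{i-1}}$ for $0\le i<j$. Here $\delta$ grows from $0$ and stops as soon as an event occurs or $x_{u_0}=0$. It does stop, since $\lambda_{u_0}$ rises by $\delta$.

By Lemma 2, a push changes the excess only at $u_0$ and $u_j$, and can lower it only at $u_0$. So it keeps all excesses nonnegative. A push around a cycle may increase $x_{u_0}$, in which case it ends with an event.

**Algorithm 1: Raising Cutoffs**

```
1  λ ← 0
2  loop
3     if a skip applies then perform it
4     else if x_v = 0 for every agent v then return f
5     else
6        choose v with x_v > 0 and follow next(·) from v, stopping at the first
            vertex w that is a terminal, is done, or is visited a second time
7        if w ≠ v then push along the simple path from v to w
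8        if w was visited twice and line 7 caused no event then
            push along the cycle through w
```

By (c), the agent $v$ in line 6 is not done. If line 7 causes no event, all current edges stay the same and still no skip applies, so Lemma 2 also holds for the push in line 8.

*Example 1.* Let $V=\{u,v\}$, with $h_u(z)=2z$ and $h_v(z)=z$. The edges $su,uv,vu,vt$ have capacities $1,6,4,3$. Agent $u$ prefers $vu$ to $su$, and agent $v$ prefers $vu$ to $vt$. The algorithm makes four pushes, and $x_v=0$ throughout.

| push along | $(\lambda_u,\lambda_v)$ | $f$ on $(su,uv,vu,vt)$ | $x_u$ |
|---|---|---|---|
| (start) | $(0,0)$ | $(1,0,0,0)$ | $2$ |
| $(u,v,u)$ | $(4,4)$ | $(1,4,4,0)$ | $6$ |
| $(u,v,t)$ | $(6,6)$ | $(1,6,4,2)$ | $2$ |
| $(u,s)$ | $(7,6)$ | $(0,6,4,2)$ | $1$ |
| $(u,v,t)$ | $(8,7)$ | $(0,6,3,3)$ | $0$ |

The first push goes around a flow-generating cycle and increases the excess of $u$. After the second, $u$ is rejecting. In the final stable flow the source ships nothing.

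### 4.2 Analysis

**Theorem 2.** *For every MPLM-network, with or without cycles, Algorithm 1 returns a stable flow using $O(|V|(|E|+K))$ arithmetic operations and comparisons. For rational input, all numbers it computes have polynomial encoding length.*

*Proof.* Inequality (1) holds at $\lambda=0$ and is preserved by skips and pushes, so all excesses stay nonnegative. If the algorithm stops, then $f$ is a flow by (a), and it is stable by Lemma 1.

*Number of iterations.* Call an agent *active* if its excess is positive. By (b), neither a skip nor a change of state creates an active agent. The pushes in lines 7 and 8 change only $x_v$ and $x_w$, and $v$ is already active. So an iteration creates at most one active agent.

Consider an iteration with no event, other than the last one. It is not a skip, and each of its pushes ends with zero excess at its starting vertex. Hence $x_v=0$ afterwards. Moreover $w$ is not active afterwards: it is a terminal, or it is done, or line 8 has made $x_w=0$. So the number of active agents drops.

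At most $N$ iterations have an event, and initially at most $|V|$ agents are active. Therefore at most $|V|+N$ iterations have no event, apart from the last one. In total there are $O(|E|+K)$ iterations, since $K\ge|V|$.

*Cost of an iteration.* Precompute the endpoints of all intervals and segments. For each agent, store its cutoff, current edge, inflow and outflow, and the segment along which its load moves. Locating this segment takes $O(k_v)$ operations at the start and when $v$ turns to rejecting. At other times it only advances to the adjacent segment.

Skips concern only current edges, so a skip can be found in $O(|V|)$ operations. A push involves $O(|V|)$ vertices. Its final $\delta$ is the minimum of $O(|V|)$ ratios, given by the ends of the current intervals, the next breakpoints, and $x_{u_0}$. So each iteration takes $O(|V|)$ operations.

*Size of the numbers.* Once the current intervals and segments are fixed, the offers, limits, loads and excesses are affine in $\lambda$. The final $\delta$ of a push is such an affine function, divided by a product of at most $|V|$ gains or by one minus such a product. Thus each skip or push applies to $\lambda$ an affine map whose coefficients have encoding length bounded by a fixed polynomial in the input length. A composition of polynomially many such maps has polynomial encoding length. $\square$

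*Remark.* For MPLM-networks, both theorems remain true if Definition 2 asks only that the $r_i$ be nonnegative and not all zero. Let $r_j$ be the first positive one. All later ones are positive, by (1) and because the $h_v$ are strictly increasing. If $j=1$, nothing changes. If $j>1$, then $r_{j-1}=0$ forces $f_{out}(v_j)<h_{v_j}(f_{in}(v_j))$. Such an agent is done in the proof of Theorem 1 and is rejecting at the end of Algorithm 1. In both cases $p(e_j)=c(e_j)$, and the induction of Lemma 1, started at $e_j$, gives the same contradiction.

## 5 Conclusion

Cutoffs separate the two requirements on a stable flow. Blocking paths are excluded by the order in which each agent offers and refuses its edges, and balance is reached by raising the cutoffs. This gives existence for all MCM-networks and an $O(|V|(|E|+K))$ algorithm for all MPLM-networks.

Two questions from [7] are not settled here. The first is how to compute a stable flow efficiently for general continuous mappings, where Theorem 1 gives only existence. The second is whether dynamic trees, which give time $O(|E|\log|V|)$ when flow is conserved [5,12], yield a similar improvement for MPLM-networks.
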